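# Pooled or Individual Covariance Matrices in Transfer Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning for regularized discriminant analysis combines ridge directions from a target population and several sources. Each direction may use its own sample covariance matrix or the pooled one. Individual matrices have been reported to classify better at small aspect ratios, even when all populations share one covariance. We show that their only useful effect is to downweight observations of high leverage. In the regime $p/n_k\to\gamma_k$, for every nondegenerate noise law whose linear forms have $4+\xi$ bounded moments, an explicit reweighted pooled rule has strictly smaller misclassification probability than the individual rule. Ordinary pooling behaves differently. After tuning, it is never worse for Gaussian data, and this property characterizes the Gaussian law among normal scale mixtures. For Student noise with $\nu>4$ degrees of freedom and vanishing penalties, ordinary pooling wins in every configuration if and only if $\nu\ge10$. For $4<\nu<10$ and homogeneous populations, we find the exact signal strength above which there is a transition in the aspect ratio, and prove that the transition is unique.

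## 1 Introduction

In multi-site studies, a classifier for one population can borrow from the others in two ways. Their class means carry information about the target means, and their residuals carry information about a shared covariance matrix. Zhang, Auddy and Li (2025), extending the random-effects analysis of Dobriban and Wager (2018), proposed two classifiers for this setting. TL-RDA is a weighted sum of ridge discriminant directions, each built from one population's sample covariance matrix. TLP-RDA uses the pooled matrix in every direction.

In their Section 5.2 they report a transition: TL-RDA is better below some aspect ratio $\gamma^*$, and TLP-RDA is better above it. They attribute the first phase to the greater variety of the individual directions. This is surprising, because for Gaussian data the class means and the pooled matrix are sufficient. What, then, can be gained by keeping the covariance matrices apart?

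Related comparisons concern regression. Dobriban and Sheng (2020, 2021) quantify the loss from averaging local fits. Ramchandran and Mukherjee (2026) find that tuned pooled ridge regression outperforms ensembles under random effects. Patil and Du (2023) show that subsampling acts as an additional ridge penalty when the features are linear images of independent coordinates. For a general design, Niu et al. (2025) approximate the mean inverse of a subsampled Gram matrix by a leverage-reweighted inverse. They sample with replacement and need a subsample of size at least of order $d\log d$, where $d$ is the effective dimension. The idea that resampling reduces the influence of leverage points appears in Grandvalet (2004).

For classification with one population, El Karoui and Kösters (2011) study discriminant analysis for elliptical data, and Auguin et al. (2021) study robust scatter estimates. Zhang, Fan, Luo and Hu (2026) treat transfer under spiked covariances, using a Gaussian-calibrated error. To our knowledge, no earlier work compares tuned TL-RDA with tuned TLP-RDA.

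We answer the question in three steps. First, we show that TL-RDA behaves as a *robust* pooled classifier with added noise. This classifier is computable from the data and strictly improves on TL-RDA. The result needs neither independent coordinates nor elliptical symmetry, and it concerns the actual misclassification probability. Second, for Gaussian data the robust weights are asymptotically constant, so the reported transition disappears once the penalties are tuned. For every other normal scale mixture there are models in which tuned TL-RDA is strictly better than tuned TLP-RDA. Third, for Student noise and vanishing penalties, a transition of the reported form does occur, and only below ten degrees of freedom.

Section 2 defines the classifiers and Section 3 states the assumptions. Section 4 contains the domination theorem and the limiting errors. Section 5 compares TL-RDA with ordinary pooling. All proofs are in the Appendix.

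## 2 Individual, Pooled and Reweighted Discriminant Directions

There are $K\ge2$ populations, and population $K$ is the target. Population $k$ has index set $I_k$ of size $n_k$, and $N=\sum_kn_k$. We observe labels $y_i\in\{-1,+1\}$ and
$$X_i=\bar\mu_k+y_i\delta_k+\varepsilon_i\in\mathbb R^p,\qquad i\in I_k .$$
The test point is $X_0=\bar\mu_K+y_0\delta_K+\varepsilon_0$. A *cell* $c=(k,\pm)$ is one class of one population, and $c(i)$ is the cell of observation $i$. We write $\lambda$ for $\lambda\mathbb I_p$.

Let $J\supseteq I_k$ be a union of populations and let $q=(q_i)_{i\in J}$ be positive observation weights. With $\hat\mu_c(q)$ the weighted mean of cell $c$, put
$$\hat\Sigma_J(q)=\frac1{|J|}\sum_{i\in J}q_i\{X_i-\hat\mu_{c(i)}(q)\}\{X_i-\hat\mu_{c(i)}(q)\}^\top,\qquad \hat\delta_k(q)=\frac{\hat\mu_{(k,+)}(q)-\hat\mu_{(k,-)}(q)}2,$$
$$\hat d_k=\{\hat\Sigma_J(q)+\lambda_k\}^{-1}\hat\delta_k(q).$$
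For $\mathbf w\in\mathbb R^K$, the classifier is
$$\operatorname{sign}\Big\{\sum_kw_k\hat d_k^\top(X_0-\hat\mu_K)\Big\},$$
where $\hat\mu_K$ is the midpoint of the two ordinary target means. This centering makes any condition on the $\bar\mu_k$ unnecessary. We consider three choices of $(J,q)$ for the $k$th direction.

* **TL-RDA** takes $J=I_k$ and $q\equiv1$.
* **TLP-RDA** takes all $N$ observations and $q\equiv1$.
* **TLW-RDA**, the new reweighted rule, takes all $N$ observations and the weights
$$\hat q_{ki}=\Big\{1+\Big(\frac1{n_k}-\frac1N\Big)\hat\ell_{ki}\Big\}^{-1},\qquad \hat\ell_{ki}=\hat\varepsilon_i^\top\big(\hat\Sigma_k^{(i)}+\lambda_k\big)^{-1}\hat\varepsilon_i. \tag{1}$$

In (1), $\hat\varepsilon_i$ is $X_i$ minus the ordinary mean of its cell. The matrix $\hat\Sigma_k^{(i)}$ is the within-class sample covariance of $I_k\setminus\{i\}$, with divisor $n_k$. These weights have the form used in Student-type M-estimation of location and scatter (Maronna, 1976). They introduce no new tuning parameter.

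We denote the three misclassification probabilities by $Err$, $Err_P$ and $Err_W$. They are taken over the training data, the random effects and the test point.

## 3 Assumptions on the Random Effects and the Noise

Throughout, $K$ is fixed and $p/n_k\to\gamma_k\in(0,\infty)$. We set $\bar\gamma=\lim p/N$, $\pi_k=\bar\gamma/\gamma_k$ and $\Gamma=\operatorname{diag}(\gamma_k)$. Thus $\sum_k\pi_k=1$.

**Assumption 3.1 (Random Effects).** The labels are independent uniform signs. The vectors $(\delta_{1j},\dots,\delta_{Kj})$, $j\le p$, are i.i.d. with mean zero, covariance $C/p$ and fourth moments $O(p^{-2})$. Here $C_{kl}=\rho_{kl}\alpha_k\alpha_l$ is fixed, with $C_{kk}>0$. Labels, effects and noise are mutually independent.

**Assumption 3.2 (General Noise).** The vectors $\varepsilon_1,\dots,\varepsilon_N$ are i.i.d. copies of a centered vector $\varepsilon$ with covariance $\Sigma$. For constants $M,\xi>0$,
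$$\Sigma\succeq M^{-1}\mathbb I_p,\qquad \sup_{\|v\|=1}\mathbb E|v^\top\varepsilon|^{4+\xi}\le M .$$
The test noise $\varepsilon_0$ is independent and centered, and obeys the same bounds. Its law may differ from that of $\varepsilon$.

Explicit limits are obtained in the following special case.

**Assumption 3.3 (Scale Mixture).** Both $\varepsilon$ and $\varepsilon_0$ have the law of $\sqrt\tau\,\Sigma^{1/2}z$. The coordinates of $z$ are i.i.d. and standardized, with bounded moments of order $4+\xi$. The scale $\tau>0$ is independent of $z$ and has a fixed law, with $\mathbb E\tau=1$ and $\mathbb E\tau^{2+\xi/2}<\infty$. The eigenvalues of $\Sigma$ lie in $[M^{-1},M]$, and their empirical distribution converges to $H$.

The Gaussian model of Zhang, Auddy and Li (2025) has $\tau\equiv1$.

## 4 Asymptotic Analysis of Classification Errors

### 4.1 Domination by Reweighted Pooling

Define the individual resolvent, the oracle version of (1), and the reweighted pooled resolvent by
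$$G_k=\Big(\frac1{n_k}\sum_{i\in I_k}\varepsilon_i\varepsilon_i^\top+\lambda_k\Big)^{-1},\qquad q_k(\varepsilon)=\Big\{1+\Big(\frac1{n_k}-\frac1N\Big)\varepsilon^\top(\mathbb EG_k)\varepsilon\Big\}^{-1},$$
$$G_k^W=\Big(\frac1N\sum_{i=1}^Nq_k(\varepsilon_i)\varepsilon_i\varepsilon_i^\top+\lambda_k\Big)^{-1}.$$
Let $\mathcal F$ be generated by the unordered collection $\{\varepsilon_1,\dots,\varepsilon_N\}$. It records the noise vectors but not their populations.

**Proposition 4.1.** *Under Assumption 3.2, for fixed $\lambda_k>0$,*
$$\mathbb E\|\mathbb E(G_k\mid\mathcal F)-G_k^W\|_F^2=O(1),\qquad \liminf_p\ \frac1p\,\mathbb E\|G_k-\mathbb E(G_k\mid\mathcal F)\|_F^2>0 .$$

The resolvents have squared Frobenius norm of order $p$. So $G_k^W$ is the Rao–Blackwell version of $G_k$ to leading order, and the part of $G_k$ that it removes is not negligible. The first statement is an analogue of Theorem 3.1 of Niu et al. (2025), for sampling without replacement and subsamples of size proportional to $p$.

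The discriminant direction also involves the sample means, which are not independent of the sample covariance for non-Gaussian noise. The same weights turn out to account for this dependence.

**Theorem 4.2 (TLW-RDA Dominates TL-RDA).** *Suppose Assumptions 3.1 and 3.2 hold. Fix $\lambda_1,\dots,\lambda_K>0$ and $\mathbf w$, and use them in both rules. Let $s_p=\sum_kw_kC_{kK}\operatorname{tr}(\mathbb EG_k)/p$, and assume $\liminf s_p>0$. There are deterministic positive semidefinite matrices $V_p,\Xi_p$ of bounded norm, with $\liminf\operatorname{tr}(\Xi_p)/p>0$, such that*
$$Err_W=\mathbb E\,\Phi\bigg(\frac{-s_p}{\sqrt{\varepsilon_0^\top V_p\varepsilon_0/p}}\bigg)+o(1),\qquad Err=\mathbb E\,\Phi\bigg(\frac{-s_p}{\sqrt{\varepsilon_0^\top(V_p+\Xi_p)\varepsilon_0/p}}\bigg)+o(1).$$
*Moreover,*
$$\liminf_p\,(Err-Err_W)>0 .$$

The condition on $s_p$ says only that the mean score of TL-RDA has the correct sign. Since the law of $\varepsilon_0$ may differ from the training law, the improvement persists under a shift of the test noise. The variety among the individual covariance matrices contributes $\Xi_p$, which adds variance and no signal.

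### 4.2 Limiting Errors for Scale Mixtures

For $e>0$, let $h_e=e\tau/(1+e\tau)$ and
$$x(e)=\mathbb Eh_e,\qquad \beta(e)=\frac{x(e)}e,\qquad a(e)=\frac{\mathbb E[\tau(1-h_e)^2]}{\{1-x(e)\}^2},\qquad b(e,e')=\frac{\mathbb E[h_eh_{e'}]}{x(e)x(e')} .$$
Given an aspect ratio $\gamma$ and a penalty $\lambda>0$, define $(e,\kappa)$ by
$$x(e)=\gamma\int\frac t{t+\kappa}\,dH(t),\qquad \kappa=\frac\lambda{\beta(e)} . \tag{2}$$
This is the elliptical Marchenko–Pastur equation (El Karoui, 2009). It has exactly one solution, because $x$ increases from $0$ to $1$ and $\beta$ decreases to $0$.

For TL-RDA, let $(e_k,\kappa_k)$ solve (2) at $(\gamma_k,\lambda_k)$. For TLP-RDA, let it solve (2) at $(\bar\gamma,\lambda_k)$. In either case put $a_k=a(e_k)$, $b_{kl}=b(e_k,e_l)$ and
$$u_k=C_{kK}\int\frac{dH(t)}{t+\kappa_k},\qquad L_{kl}=\int\frac{t\,dH(t)}{(t+\kappa_k)(t+\kappa_l)},\qquad Q_{kl}=\int\frac{t^2\,dH(t)}{(t+\kappa_k)(t+\kappa_l)} .$$

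**Theorem 4.3 (Limiting Errors).** *Suppose Assumptions 3.1 and 3.3 hold. Give $\hat d_k$ the coefficient $w_k\beta(e_k)$, and assume $\mathbf u^\top\mathbf w>0$. Then*
$$Err\to\mathbb E\,\Phi\bigg(\frac{-\mathbf u^\top\mathbf w}{\sqrt{\tau\,\mathbf w^\top\mathcal A\mathbf w}}\bigg),\qquad Err_P\to\mathbb E\,\Phi\bigg(\frac{-\mathbf u^\top\mathbf w}{\sqrt{\tau\,\mathbf w^\top\mathcal A_P\mathbf w}}\bigg),$$
*where each rule uses its own $(e_k,\kappa_k)$, and*
$$\mathcal A_{kl}=\frac{C_{kl}L_{kl}+1_{k=l}\,\gamma_ka_kQ_{kk}}{1-1_{k=l}\,\gamma_kb_{kk}Q_{kk}},\qquad (\mathcal A_P)_{kl}=\frac{C_{kl}L_{kl}+1_{k=l}\,\gamma_ka_kQ_{kk}}{1-\bar\gamma\,b_{kl}Q_{kl}} . \tag{3}$$

When $\tau\equiv1$ we have $a=b=1$. The formula for $\mathcal A$, and that for $\mathcal A_P$ with a common penalty, then correspond to Theorem 4.1 and Corollary 4.2 of Zhang, Auddy and Li (2025).

## 5 Choosing between Pooled and Individual Covariance Matrices

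Assumptions 3.1 and 3.3 hold throughout this section. Define
$$\Theta^2=\sup_{\lambda_1,\dots,\lambda_K>0}\mathbf u^\top\mathcal A^{-1}\mathbf u,\qquad \Theta_P^2=\sup_{\lambda_1,\dots,\lambda_K>0}\mathbf u^\top\mathcal A_P^{-1}\mathbf u .$$
After optimizing the weights and penalties, the limiting errors are $\mathbb E\Phi(-\Theta/\sqrt\tau)$ and $\mathbb E\Phi(-\Theta_P/\sqrt\tau)$.

### 5.1 Constant Scale

**Theorem 5.1 (No Transition after Tuning).** *Let $\tau\equiv1$.*

1. *Given TL-RDA with penalties $\lambda_k$, run TLP-RDA with penalties $\lambda_k'=\pi_k\lambda_k+(1-\pi_k)\kappa_k$. The two rules have the same $\kappa_k$ and the same $\mathbf u$, and*
$$\mathcal A-\mathcal A_P\succeq\operatorname{diag}\{\gamma_k(\gamma_k-\bar\gamma)Q_{kk}^2\}\succ0 .$$
2. *We have $\Theta_P>\Theta$, unless $H$ is a point mass, in which case $\Theta_P=\Theta$.*

The matching of the $\kappa_k$ is the subsample–ridge correspondence of Patil and Du (2023). With equal sample sizes, it maps a common penalty to a common penalty. Proposition 5.2 of Zhang, Auddy and Li (2025) compares the two rules at separately prescribed penalties. Theorem 5.1 shows that any advantage of TL-RDA in such a comparison comes from the choice of penalties.

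### 5.2 Random Scale

When $\tau$ varies, a change of penalty cannot imitate the weights (1), and the comparison can reverse.

**Theorem 5.2 (Tuned TL-RDA Can Be Strictly Better).** *Suppose $\tau$ is not constant, $\Sigma=\mathbb I_p$, and $C\succeq\operatorname{diag}(\pi_kC_{kk})$. Then $\Theta>\Theta_P$.*

For equal sample sizes and a common correlation $\rho\ge0$, the condition on $C$ reads $\rho\le1-1/K$. There is no restriction on the aspect ratio or on the signal strengths.

**Corollary 5.3 (A Characterization of Gaussian Noise).** *Fix $K\ge2$, the $\gamma_k$, and a normal scale mixture as in Assumption 3.3. Then $\Theta_P\ge\Theta$ for all $H$ and $C$ if and only if the noise is Gaussian.*

### 5.3 The Transition for Student Noise

Suppose all $\gamma_k<1$, and let the penalties tend to zero after $p\to\infty$. For $x\in(0,1)$, let $e$ solve $x(e)=x$, and put
$$f_1(x)=\frac{\mathbb Eh_e^2}{x\,\mathbb E[h_e(1-h_e)]},\qquad f_2(x)=\frac{x}{e(1-x)^2},\qquad \Delta=C\int t^{-1}dH(t).$$
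In (2) we have $\kappa\to0$ and $x(e)\to\gamma$. Hence $\mathbf u$ tends to the $K$th column of $\Delta$ for both rules, and (3) becomes
$$\mathcal A=\Delta+\operatorname{diag}\big[\gamma_k\{\Delta_{kk}f_1(\gamma_k)+f_2(\gamma_k)\}\big],\qquad \mathcal A_P=\Delta+\bar\gamma f_1(\bar\gamma)\Delta+f_2(\bar\gamma)\Gamma . \tag{4}$$
For Gaussian noise, $f_1(x)=f_2(x)=1/(1-x)$. With heavier tails these functions may first decrease. In the next theorem each rule uses its own optimal $\mathbf w$.

**Theorem 5.4 (Ten Degrees of Freedom).** *Let $\tau=(\nu-2)/\chi^2_\nu$ with $\nu>4$, and consider the limit (4).*

1. *If $\nu\ge10$, then $\mathcal A\succ\mathcal A_P$. Thus TLP-RDA is strictly better for all $K$, $H$, $C$ and $\gamma_k<1$.*
2. *Let $4<\nu<10$. Suppose all $\gamma_k$ equal $\gamma$ and all entries of $\Delta$ equal $\Delta_0$. Put*
$$\Delta^*(\nu)=\frac{(\nu-4)(\nu-6)_+^2}{(10-\nu)(\nu-2)^2}.$$
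*If $\Delta_0\le\Delta^*(\nu)$, TLP-RDA is strictly better for every $\gamma\in(0,1)$. If $\Delta_0>\Delta^*(\nu)$, there is a unique $\gamma^*\in(0,1)$ such that TL-RDA is strictly better for $\gamma<\gamma^*$ and TLP-RDA is strictly better for $\gamma>\gamma^*$. The point $\gamma^*$ increases strictly with $K$.*

For example, $\Delta^*(8)=2/9$. For $4<\nu\le6$ the transition occurs at every signal strength. The threshold $10$ concerns unpenalized rules: with tuned penalties, Theorem 5.2 applies to every finite $\nu>4$.

**Remark 5.1.** Ordinary pooling can be arbitrarily close to random guessing while TL-RDA is not. Take $\bar\gamma<\epsilon<\gamma_k<1$ for all $k$. Let $\tau=T$ with probability $\epsilon$, and $\tau=1$ otherwise. (The normalization $\mathbb E\tau=1$ is not needed for (3) or (4).) For TLP-RDA, (2) gives $x(e_k)<\bar\gamma$, so $a_k\ge\epsilon T(1-\bar\gamma/\epsilon)^2$ at every penalty. Since $\mathcal A_P\succeq\operatorname{diag}(\gamma_ka_kQ_{kk})$ and $u_k^2=O(Q_{kk})$, we get $\Theta_P^2=O(1/T)$. For TL-RDA, the solution of $x(e)=\gamma_k$ has a finite positive limit as $T\to\infty$. By (4), $\Theta$ stays bounded away from zero.

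## 6 Discussion

When the populations share a noise law, individual covariance matrices have two effects. They downweight observations of high leverage, and they add the variance $\Xi_p$. The first effect is a change of penalty for Gaussian data, and can be a real gain for other data. The second is always harmful. TLW-RDA keeps the first and removes the second.

The results are asymptotic and assume equal class probabilities. We do not claim that TLW-RDA is optimal among all classifiers. When the training populations have different noise laws, the exchangeability behind Proposition 4.1 is lost, and we leave that comparison open.

## Appendix A

We use the leave-one-out method of Silverstein and Bai (1995). Assumption 3.2 gives $\|\Sigma\|=O(1)$ and $\mathbb E\|\varepsilon\|^4=O(p^2)$. For deterministic $B$, Cauchy–Schwarz gives
$$\mathbb E|\varepsilon^\top B\varepsilon|+\mathbb E|\varepsilon_0^\top B\varepsilon_0|=O(\sqrt p\,\|B\|_F). \tag{5}$$
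Operator convexity of the inverse gives $\mathbb EG_k\succeq(\Sigma+\lambda_k)^{-1}$. We ignore the event that some cell has fewer than two members, whose probability is exponentially small.

A *scheme* for population $k$ consists of a union of populations $J\supseteq I_k$ of size $m$, a penalty $\lambda>0$, and a deterministic function $q:\mathbb R^p\to(0,1]$ with $\mathbb E[1/q(\varepsilon)]=O(1)$. The functions $q\equiv1$ and $q=q_k$ both qualify. With $q_i=q(\varepsilon_i)$, put
$$S=\frac1m\sum_{i\in J}q_i\varepsilon_i\varepsilon_i^\top,\qquad G=(S+\lambda)^{-1},\qquad \bar G=\mathbb EG,\qquad W=\frac1{n_k}\sum_{i\in I_k}q_i^2\varepsilon_i\varepsilon_i^\top\preceq\frac m{n_k}S .$$
A subscript $-i$ means that the $i$th term is deleted, with the divisor unchanged. Define
$$\frac1{\omega(\varepsilon)}=\frac1{q(\varepsilon)}+\frac{\varepsilon^\top\bar G\varepsilon}m,\qquad \frac1{\hat\omega_i}=\frac1{q_i}+\frac{\varepsilon_i^\top G_{-i}\varepsilon_i}m,\qquad \bar\omega=\mathbb E\omega(\varepsilon),\qquad \Omega=\mathbb E[\omega(\varepsilon)^2\varepsilon\varepsilon^\top].$$
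For $i\in J$, the Sherman–Morrison formula gives
$$G=G_{-i}-\frac{\hat\omega_i}mG_{-i}\varepsilon_i\varepsilon_i^\top G_{-i},\qquad q_iG\varepsilon_i=\hat\omega_iG_{-i}\varepsilon_i. \tag{6}$$
Since $\hat\omega_i\le1$ and $\hat\omega_i\varepsilon_i^\top G_{-i}\varepsilon_i\le m$,
$$\|(G-G_{-i})v\|^2\le\frac{(\varepsilon_i^\top G_{-i}v)^2}{m\lambda}. \tag{7}$$

### A.1 Proof of the Proposition

**Proof of Proposition 4.1.** The proof uses Lemma 1(a) below. Write $n=n_k$, $\pi=n/N$, $\lambda=\lambda_k$, $q_i=q_k(\varepsilon_i)$ and $\ell_i=\varepsilon_i^\top(\mathbb EG_k)\varepsilon_i$. For a set $I$, let $G_I=(n^{-1}\sum_{i\in I}\varepsilon_i\varepsilon_i^\top+\lambda)^{-1}$.

By exchangeability, $\mathbb E(G_k\mid\mathcal F)=\mathbb E_IG_I$, the average over a uniform $n$-subset $I$. The resolvent identity gives
$$\mathbb E_IG_I-G_k^W=\frac1N\sum_ir_i\varepsilon_i^\top G_k^W,\qquad r_i=\mathbb E_I\big[(q_i-1_{i\in I}/\pi)G_I\big]\varepsilon_i .$$
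The matrix with rows $(q_i/N)^{1/2}\varepsilon_i^\top G_k^W$ has norm at most $\lambda^{-1/2}$. Therefore
$$\|\mathbb E_IG_I-G_k^W\|_F^2\le\frac1{\lambda N}\sum_i\frac{\|r_i\|^2}{q_i}. \tag{8}$$

Let $A$ be a uniform $(n-1)$-subset avoiding $i$, and let $j$ be uniform outside $A\cup\{i\}$. Then $A\cup\{i\}$ and $A\cup\{j\}$ have the laws of $I$ given $i\in I$ and given $i\notin I$. Put $\ell'=\varepsilon_i^\top G_A\varepsilon_i$. By (6) and the definition of $q_k$,
$$G_{A\cup\{i\}}\varepsilon_i=\frac{G_A\varepsilon_i}{1+\ell'/n},\qquad 1-\pi q_i=(1-\pi)q_i\Big(1+\frac{\ell_i}n\Big).$$
It follows that
$$r_i=(1-\pi)q_i\,\mathbb E_{A,j}\Big[(G_{A\cup\{j\}}-G_A)\varepsilon_i+\frac{\ell'-\ell_i}{n+\ell'}G_A\varepsilon_i\Big].$$
Using (7) and $\|G_A\varepsilon_i\|^2\le\ell'/\lambda$, we obtain
$$\mathbb E\frac{\|r_i\|^2}{q_i}\le\frac2{n\lambda}\Big\{\mathbb E(\varepsilon_j^\top G_A\varepsilon_i)^2+\mathbb E(\ell'-\ell_i)^2\Big\}.$$
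The first expectation is $O(p)$ by independence. By Lemma 1(a), applied conditionally on $\varepsilon_i$, the second is $O(p^{-1})\mathbb E\|\varepsilon_i\|^4=O(p)$. With (8), this proves the first claim.

For the second claim, let $D_k=G_k-\mathbb E(G_k\mid\mathcal F)$ and
$$B=\frac1{N-n}\sum_{i\notin I_k}\varepsilon_i\varepsilon_i^\top-\frac1n\sum_{i\in I_k}\varepsilon_i\varepsilon_i^\top .$$
Then $\mathbb E(B\mid\mathcal F)=0$ and $\mathbb E\|B\|_F^2=O(p)$. By (6), $\operatorname{tr}(\Sigma\,\mathbb EG_k)=\mathbb E\ell'+O(1)$. Jensen's inequality now gives
$$\mathbb E\operatorname{tr}(D_kB)=\mathbb E\operatorname{tr}(G_kB)=\mathbb E\Big[\ell'-\frac{n\ell'}{n+\ell'}\Big]+O(1)\ge\frac{(\mathbb E\ell')^2}{n+\mathbb E\ell'}-O(1).$$
Since $\mathbb E\ell'\ge\operatorname{tr}\{\Sigma(\Sigma+\lambda)^{-1}\}$, the right side is at least a positive constant times $p$ for large $p$. Cauchy–Schwarz completes the proof. ∎

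### A.2 Technical Lemmas and Their Proofs

**Lemma 1.** *Under Assumption 3.2, the following hold for every scheme, uniformly over unit vectors $v$.*

(a) *The $L^{2+\xi/2}$ norms of $v^\top(G-\bar G)v$ and $v^\top(G_{-i}-\bar G)v$ are $O(p^{-1/2})$. Also $\mathbb E|\hat\omega_i-\omega(\varepsilon_i)|^2=O(p^{-1})$.*

(b) *If $G'$ is the resolvent of any scheme, the variances of $v^\top GG'v$ and $v^\top GWGv$ are $O(p^{-1})$.*

(c) *$\|\mathbb E[GWG]-\mathbb E[G\Omega G]\|\to0$.*

(d) *The number $\bar\omega$ and the smallest eigenvalue of $\Omega$ are bounded away from zero.*

*Proof.* Let $F$ be one of $v^\top Gv$, $v^\top GG'v$ and $v^\top GWGv$. We claim that $|F-F_{-i}|$ is bounded by at most three terms of the form $O(p^{-1})|\varepsilon_i^\top v_1||\varepsilon_i^\top v_2|$, where $v_1,v_2$ are bounded vectors independent of $\varepsilon_i$.

For the first choice of $F$, this is (6). For the second, expand both factors, and use (6) for the two linear terms and (7) for the product term. For the third, the $i$th summand of $W$ contributes at most $(\varepsilon_i^\top G_{-i}v)^2/n_k$. The remaining difference is
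$$-\frac{2\hat\omega_i}m(\varepsilon_i^\top G_{-i}v)(\varepsilon_i^\top Yv)+\frac{\hat\omega_i^2}{m^2}(\varepsilon_i^\top G_{-i}v)^2\,\varepsilon_i^\top Y\varepsilon_i,\qquad Y=G_{-i}W_{-i}G_{-i}\preceq\frac m{n_k}G_{-i},$$
and the claim follows from $\hat\omega_i\varepsilon_i^\top G_{-i}\varepsilon_i\le m$.

Thus $\|F-F_{-i}\|_{L^r}=O(p^{-1})$ for $r=2+\xi/2$. Each Doob martingale difference $Z_i$ of $F$ satisfies $\|Z_i\|_{L^r}\le2\|F-F_{-i}\|_{L^r}$. Burkholder's inequality, $\|\sum Z_i\|_{L^r}^2\le c_r\sum\|Z_i\|_{L^r}^2$, gives (b) and the first part of (a). The second part follows from $|\hat\omega_i-\omega(\varepsilon_i)|\le|\varepsilon_i^\top(G_{-i}-\bar G)\varepsilon_i|/m$ by conditioning on $\varepsilon_i$.

For (c), (6) gives $\mathbb E[v^\top GWGv]=\mathbb E[\hat\omega_i^2(\varepsilon_i^\top G_{-i}v)^2]$ for $i\in I_k$. By (a) and Cauchy–Schwarz, this equals $\mathbb E[v^\top G_{-i}\Omega G_{-i}v]+o(1)$. Now apply (7).

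For (d), $\mathbb E[1/\omega(\varepsilon)]=O(1)$. So $\bar\omega$ is bounded below, and $\mathbb P\{\omega(\varepsilon)<t\}=O(t)$. Hence $v^\top\Omega v\ge t^2\{M^{-1}-O(\sqrt t)\}$, and we fix a small $t$. ∎

**Lemma 2.** *Suppose Assumptions 3.1 and 3.2 hold. For each $k$ take a scheme, and denote its quantities by $G_{[k]},\bar\omega_k,\Omega_k,W_k$. Let $\hat d_k$ use weights $\hat q_i$ with $\max_i|\hat q_i/q_i-1|\to0$ in probability. Put*
$$s=\sum_kw_kC_{kK}\frac{\operatorname{tr}\mathbb EG_{[k]}}p,\qquad V=\sum_{k,l}w_kw_lC_{kl}\,\mathbb E[G_{[k]}G_{[l]}]+\sum_k\frac{w_k^2\gamma_k}{\bar\omega_k^2}\,\mathbb E[G_{[k]}\Omega_kG_{[k]}]. \tag{9}$$
*If $\liminf s>0$, the misclassification probability is $\mathbb E\Phi\big(-s/\sqrt{\varepsilon_0^\top V\varepsilon_0/p}\big)+o(1)$.*

*Proof. Step 1: linearization.* Fix $k$ and suppose first that $\hat q=q$. We show that
$$\|\hat d_k-d_k^\circ\|=o_P(1),\qquad d_k^\circ=G\Big(\delta_k+\frac1{n_k\bar\omega}\sum_{j\in I_k}y_jq_j\varepsilon_j\Big). \tag{10}$$
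For a cell $c=(l,\sigma)$ in $J$, let $U_c=\sum_{i\in c}q_i$ and $\bar\varepsilon_c=U_c^{-1}\sum_{i\in c}q_i\varepsilon_i$. With $\bar q=\mathbb Eq(\varepsilon)\ge\bar\omega$, we have $U_c/n_l=\bar q/2+o_P(1)$. Also $\|\bar\varepsilon_c\|=O_P(1)$, because $\|\mathbb E[q(\varepsilon)\varepsilon]\|\le\|\Sigma\|^{1/2}$ and $\mathbb E\|\varepsilon\|^2=O(p)$. By definition,
$$\hat\Sigma_J(q)=S-\sum_c\frac{U_c}m\bar\varepsilon_c\bar\varepsilon_c^\top,\qquad \hat\delta_k(q)=\delta_k+\frac{\bar\varepsilon_{(k,+)}-\bar\varepsilon_{(k,-)}}2 .$$

Let $B_{ij}=q_iq_j\varepsilon_i^\top G\varepsilon_j/m$. Then $\|B\|\le1$, and (6) gives $B_{jj}=q_j-\hat\omega_j$. We have
$$\zeta_c:=\frac{U_c}m\bar\varepsilon_c^\top d_k^\circ=\frac{U_c}m\bar\varepsilon_c^\top G\delta_k+\frac1{2n_k\bar\omega}\sum_{i\in I_l}\sum_{j\in I_k}(1+\sigma y_i)B_{ij}y_j .$$
The first term is $O_P(p^{-1/2})$, by the independence of $\delta_k$. Given the noise, the second is a polynomial of degree two in independent signs. Its conditional variance is $O(p^{-1})$, since $\|B\|\le1$. Its conditional mean is $\sigma1_{l=k}\sum_{j\in I_k}B_{jj}/(2n_k\bar\omega)$. By Lemma 1(a) and the law of large numbers,
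$$\zeta_c=\sigma1_{l=k}\frac{\bar q-\bar\omega}{2\bar\omega}+o_P(1).$$
Consequently, in Euclidean norm,
$$\{\hat\Sigma_J(q)+\lambda\}d_k^\circ=\delta_k+\sum_{\sigma=\pm}\frac{\sigma U_{(k,\sigma)}}{n_k\bar\omega}\bar\varepsilon_{(k,\sigma)}-\sum_c\zeta_c\bar\varepsilon_c=\hat\delta_k(q)+o_P(1).$$
This proves (10).

*Step 2: perturbed weights.* Suppose $t=\max_i|\hat q_i/q_i-1|\le1/2$. A weighted sum of squares about the weighted mean is a minimum over centers, so it is monotone in the weights. Hence
$$(1-t)\hat\Sigma_J(q)\preceq\hat\Sigma_J(\hat q)\preceq(1+t)\hat\Sigma_J(q),$$
and the two ridge inverses differ by at most $2t/\lambda$ in norm. Next,
$$\hat\mu_c(\hat q)-\hat\mu_c(q)=\frac{\sum_{i\in c}(\hat q_i-q_i)\{X_i-\hat\mu_c(q)\}}{\sum_{i\in c}\hat q_i}.$$
By Cauchy–Schwarz, its inner product with a vector $v$ is at most $2t\{(m/U_c)\,v^\top\hat\Sigma_J(q)v\}^{1/2}$ in absolute value. For $v=\{\hat\Sigma_J(\hat q)+\lambda\}^{-1}v'$ with $\|v'\|=1$, we have $v^\top\hat\Sigma_J(q)v\le2/\lambda$. Since $\|\hat\delta_k(q)\|=O_P(1)$, the direction changes by $O_P(t)$, and (10) remains valid.

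*Step 3: the score.* Let $d^\circ=\sum_kw_kd_k^\circ$. Given all noise vectors, $d^\circ$ is centered with covariance $\hat V/p$, where
$$\hat V=\sum_{k,l}w_kw_lC_{kl}G_{[k]}G_{[l]}+\sum_k\frac{w_k^2\,p}{n_k\bar\omega_k^2}G_{[k]}W_kG_{[k]},\qquad \|\hat V\|=O(1).$$
The vector $\hat\mu_K-\bar\mu_K$ is within $o_P(1)$ of $n_K^{-1}\sum_{i\in I_K}\varepsilon_i$. The latter depends only on the noise and has norm $O_P(1)$. So $d^{\circ\top}(\hat\mu_K-\bar\mu_K)=o_P(1)$.

Given the noise, $\delta_K^\top G_{[k]}\delta_k$ has mean $C_{kK}\operatorname{tr}G_{[k]}/p$ and variance $O(p^{-1})$. The second part of $d_k^\circ$ has norm $O_P(1)$ and is independent of $\delta_K$. With Lemma 1(a), this gives $d^{\circ\top}\delta_K=s+o_P(1)$. The score multiplied by $y_0$ is therefore
$$s+y_0\,\varepsilon_0^\top d^\circ+o_P(1).$$

Given the noise, $\varepsilon_0^\top d^\circ$ is a sum of independent centered terms, one for each coordinate of the effects and one for each training label. Each term has unconditional fourth moment $O(p^{-2})$, as one sees by integrating over $\varepsilon_0$ first. The conditional variance of the sum is $\hat v=\varepsilon_0^\top\hat V\varepsilon_0/p=O_P(1)$. By Cauchy–Schwarz, the conditional third absolute moments sum to $o_P(1)$. Lindeberg replacement then shows that the conditional law is within $o_P(1)$ of $N(0,\hat v)$ in the bounded Lipschitz metric.

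Lemma 1(b) and (c), applied given $\varepsilon_0$, yield $\hat v=\varepsilon_0^\top V\varepsilon_0/p+o_P(1)$. As $s$ is bounded away from zero, $N(s,v)$ gives mass $O(t)$ to $[-t,t]$ for small $t$, uniformly in $v\ge0$. The result follows. ∎

**Lemma 3.** *Under Assumptions 3.1 and 3.2, the weights (1) satisfy $\max_i|\hat q_{ki}/q_k(\varepsilon_i)-1|\to0$ in probability.*

*Proof.* Since $\mathbb EG_k\succeq(\Sigma+\lambda_k)^{-1}$, the quantity $1/q_k(\varepsilon_i)$ is at least a constant times $1+\|\varepsilon_i\|^2/p$. It suffices to show that
$$\max_i\frac{|\hat\ell_{ki}-\varepsilon_i^\top(\mathbb EG_k)\varepsilon_i|}{p+\|\varepsilon_i\|^2}=o_P(1).$$
The cell means of the noise have norm $O_P(1)$. So replacing $\hat\varepsilon_i$ by $\varepsilon_i$ changes $\hat\ell_{ki}$ by $O_P(1)(1+\|\varepsilon_i\|)$ uniformly in $i$, which is negligible.

Let $G^{(i)}$ be $G_k$ with the $i$th term deleted, if present. Let $R_i=(\hat\Sigma_k^{(i)}+\lambda_k)^{-1}$. Then $R_i^{-1}=(G^{(i)})^{-1}-Z_iZ_i^\top$. The two columns of $Z_i$ are the noise sums over the cells of $I_k\setminus\{i\}$, each divided by $(n_k\times\text{cell size})^{1/2}$. The pair $(G^{(i)},Z_i)$ is independent of $\varepsilon_i$. Also $\max_i\|Z_i\|=O_P(1)$, because the cell sums and $\max_i\|\varepsilon_i\|$ are $O_P(p)$.

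Two uses of the resolvent identity give $R_i-G^{(i)}=G^{(i)}Z_i(\mathbb I_2+Z_i^\top R_iZ_i)Z_i^\top G^{(i)}$. Thus
$$0\le\varepsilon_i^\top(R_i-G^{(i)})\varepsilon_i\le\big(1+\|Z_i\|^2/\lambda_k\big)\,\|Z_i^\top G^{(i)}\varepsilon_i\|^2 .$$
For fixed $t>0$, the fourth moment bound and Lemma 1(a) give
$$\mathbb P\big\{\|Z_i^\top G^{(i)}\varepsilon_i\|^2>tp\|Z_i\|^2\big\}=O(p^{-2}),\qquad \mathbb P\big\{|\varepsilon_i^\top(G^{(i)}-\mathbb EG_k)\varepsilon_i|>t\|\varepsilon_i\|^2\big\}=O(p^{-1-\xi/4}).$$
A union bound over $i\le N$ finishes the proof. ∎

**Lemma 4.** *Let $\tau=(\nu-2)/\chi_\nu^2$ with $\nu>4$. On $(0,1)$, $f_1$ is strictly convex and $f_2$ is convex. Moreover $f_1(1-)=\infty$, and*
$$f_2'(0+)=\frac{\nu-6}{\nu-4},\qquad f_1'(0+)=\begin{cases}\dfrac{(\nu-2)^2(\nu-10)}{(\nu-4)^2(\nu-6)},&\nu>6,\\[2mm]-\infty,&\nu\le6.\end{cases}$$

*Proof. Step 1: differential equations.* Put $\sigma=\nu/2>2$ and $\zeta=(\sigma-1)e$. Then $h_e=\zeta/(\zeta+g)$, where $g\sim\mathrm{Gamma}(\sigma,1)$. Let $\mu_j=\mathbb Eh_e^j$ and $r_j=\mu_j/\mu_{j-1}$. By Cauchy–Schwarz, $r_j$ is strictly increasing in $j$. Apply the identity $\mathbb E[(g-\sigma)\psi(g)]=\mathbb E[g\psi'(g)]$ to $\psi=h_e^j$. This gives
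$$t_j:=\frac{\zeta(1-r_j)}{r_j}=\sigma-j(1-r_{j+1}). \tag{11}$$

A dot denotes $d/d\log e$. Since $\dot\mu_j=j(\mu_j-\mu_{j+1})$, we have $\dot r_j=r_j(t_{j-1}-t_j)>0$ for $j\ge2$. Write
$$x=r_1,\qquad r=r_2,\qquad s=1-r,\qquad D=\frac{r_3-r}{rs}>0 .$$
The two expressions for $t_j$ in (11) yield
$$\dot x=xs,\qquad \dot r=rs(1-2Dr),\qquad \dot r_3=t_2Dr,\qquad t_2=\sigma-2s+2Drs .$$
Differentiating $Ds=r_3/r-1$ gives $s\dot D=t_2D-s(1-2Dr)(1+Ds-Dr)$, that is,
$$s\dot D=F(D,s):=-s+(\sigma+s-4s^2)D+4s^2(1-s)D^2 . \tag{12}$$
As $e\to\infty$, $\zeta(1-h_e)\to g$ with all moments. Since $r(r_3-r)$ is the variance of $h_e$ under the law tilted by $h_e$, we obtain
$$\zeta s\to\sigma,\qquad \zeta D\to1 . \tag{13}$$

*Step 2: $D$ is strictly decreasing.* If $0<D\le s/(2\sigma)$, then $F\le-s+(\sigma+1)s/(2\sigma)+s^4/\sigma^2<0$. Hence $D>s/(2\sigma)$ at any zero of $F$. The identity
$$s\,\partial_sF-2F=s-(2\sigma+s)D-4s^3D^2$$
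shows that $\partial_sF<0$ there. At such a point $\dot D=0$, so $\dot F=-\dot r\,\partial_sF>0$. Thus if $F\ge0$ for some $e$, then $F>0$ for all larger $e$. This would make $D$ eventually increasing, contrary to (13). So $\dot D<0$ everywhere.

Now $\varphi:=1/f_1=xs/r$ satisfies $d\varphi/dx=2D-1$. Hence $\varphi$ is positive and strictly concave, with $\varphi(1-)=0$. It follows that $f_1$ is strictly convex and $f_1(1-)=\infty$. It also follows that
$$R:=(1-x)f_1=t_1/t_2$$
is nonincreasing in $x$.

*Step 3: a lower bound on $D$.* Let $\theta=3/\sigma^2<3/4$ and $Z=D-\theta s^2$. At a zero of $Z$, (12) and $\dot r\le rs$ give
$$\dot Z\le-1+\theta s(\sigma+3s-6s^2)+4\theta^2s^5(1-s).$$
On $[0,1]$ we have $s(2+3s-6s^2)<1.02$ and $s^5(1-s)<0.07$. So the second term is at most $3(\sigma-0.98)/\sigma^2<0.77$, and the third is less than $0.16$. Thus $\dot Z<0$ at every zero of $Z$. Since $Z>0$ for large $e$ by (13), we conclude that $D>3s^2/\sigma^2$ for all $e$.

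*Step 4: $f_2$ is convex.* Primes denote derivatives in $x$. From $\dot x=xs$ and $\varphi'=2D-1$,
$$\frac{f_2'}{f_2}=\frac{2-R}{1-x},\qquad (1-x)^2\frac{f_2''}{f_2}=(2-R)(3-R)-(1-x)R'=6-4R+2R^2D .$$
If $R\le2$, the expression $(2-R)(3-R)-(1-x)R'$ is nonnegative, because $R'\le0$. If $R>2$, then (11) gives $\sigma-1+r>2(\sigma-2+2r)$, so $s>\sigma/3$. Step 3 then gives $D>1/3$, and $6-4R+2R^2D\ge\frac23(R-3)^2\ge0$.

*Step 5: derivatives at zero.* As $e\to0$, we have $f_2\to1$, while $f_1$ and $R$ tend to $\mathbb E\tau^2=(\nu-2)/(\nu-4)$. Also $D\to\mathbb E\tau^3/(\mathbb E\tau^2)^2-1$. This limit is $2/(\nu-6)$ for $\nu>6$ and is infinite otherwise. Substitute these values in $f_1'=(1-2D)f_1^2$ and in the formula for $f_2'$. ∎

### A.3 Proofs of Theorems

**Proof of Theorem 4.2.** Lemma 2 applies to TL-RDA and, by Lemma 3, to TLW-RDA. We mark the quantities of the second rule with a superscript $W$.

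Proposition 4.1 gives $\|\mathbb EG_k^W-\mathbb EG_k\|_F=O(1)$, so $s^W=s_p+o(1)$. The definition of $q_k$ gives
$$\frac1{\omega_k^W(\varepsilon)}=\frac1{\omega_k(\varepsilon)}+\frac{\varepsilon^\top(\mathbb EG_k^W-\mathbb EG_k)\varepsilon}N .$$
Both functions take values in $(0,1]$, so (5) shows that $\omega_k^W(\varepsilon)-\omega_k(\varepsilon)\to0$ in $L^2$. Therefore $\bar\omega_k^W-\bar\omega_k\to0$ and $\|\Omega_k^W-\Omega_k\|\to0$.

In the matrix (9) for TL-RDA, replace each $G_k$ by $\mathbb E(G_k\mid\mathcal F)$ and call the result $V_p$. Replace each $G_k$ by $D_k=G_k-\mathbb E(G_k\mid\mathcal F)$ and call the result $\Xi_p$. Both matrices are bounded, and both are positive semidefinite because $C\succeq0$.

Since $\mathbb E(D_k\mid\mathcal F)=0$, the matrix of TL-RDA is exactly $V_p+\Xi_p$. By the first part of Proposition 4.1, the matrix of TLW-RDA differs from $V_p$ by $o(\sqrt p)$ in Frobenius norm. The two error formulas follow from Lemma 2, (5), and the Lipschitz continuity of $\Phi(-s/\sqrt v)$ in $(s,v)$ when $s$ is bounded away from zero.

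Lemma 1(d) and the second part of Proposition 4.1 give $\liminf\operatorname{tr}\Xi_p/p>0$. The variable $Y=\varepsilon_0^\top\Xi_p\varepsilon_0/p$ thus has mean bounded below and second moment bounded above. By the Paley–Zygmund and Markov inequalities, there are constants $c_0,M_0>0$ such that, for large $p$,
$$\mathbb P\{Y\ge c_0,\ \|\varepsilon_0\|^2/p\le M_0\}\ge c_0 .$$
On this event the integrand for $Err$ exceeds that for $Err_W$ by a positive constant. Elsewhere it is at least as large. ∎

**Proof of Theorem 4.3.** Assumption 3.3 implies Assumption 3.2 by Rosenthal's inequality. Take a scheme with $q\equiv1$ and $p/m\to\gamma$, and put $e_p=\operatorname{tr}(\Sigma\bar G)/m$.

For bounded deterministic $B$, the variance of $z^\top Bz/p$ is $O(p^{-1})$. Hence $\omega(\varepsilon)=(1+e_p\tau)^{-1}+o_P(1)$. Take expectations in $G(S+\lambda)=\mathbb I_p$, and use (6) and Lemma 1(a). In operator norm,
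$$\mathbb I_p=\lambda\bar G+\mathbb E[\hat\omega_iG_{-i}\varepsilon_i\varepsilon_i^\top]=\bar G\{\lambda+\beta(e_p)\Sigma\}+o(1).$$
Every limit point of the bounded sequence $e_p$ therefore solves (2). Thus
$$e_p\to e,\qquad \bar\omega\to1-x(e),\qquad \|\beta(e)\bar G-(\Sigma+\kappa)^{-1}\|\to0 .$$
This identifies $\mathbf u$. By independence of the populations, it also gives the off-diagonal entries of $\mathcal A$.

Now let $G,G'$ use the same sample with penalties $\lambda\ne\lambda'$. Write $\beta,\beta',b,L,Q$ for the quantities attached to this pair. Subtract the two equations $e=\gamma\int t(\beta t+\lambda)^{-1}dH$, and use $\beta'-\beta=(e-e')b\beta\beta'$. This gives
$$(e-e')(1-\gamma bQ)=\frac{\gamma(\lambda'-\lambda)L}{\beta\beta'} .$$
For equal penalties, $\gamma bQ\le bx=\mathbb Eh_e^2/\mathbb Eh_e<1$. Cauchy–Schwarz extends the bound $\gamma bQ<1$ to unequal penalties. Since $GG'=(G-G')/(\lambda'-\lambda)$,
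$$\beta\beta'\,\frac{\mathbb E\operatorname{tr}(\Sigma GG')}p\to\frac L{1-\gamma bQ}. \tag{14}$$
The normalized traces are locally Lipschitz in $\lambda'$, uniformly in $p$, so (14) also holds for $\lambda'=\lambda$.

Exchangeability gives $\mathbb E[GWG]=\mathbb E[GSG]=\bar G-\lambda\mathbb EG^2$. Use Lemma 1(c), (14), and the identity $\gamma(Q+\kappa L)=x$. We obtain
$$\frac{\beta^2}{\bar\omega^2}\frac{\mathbb E\operatorname{tr}(\Sigma G\Omega G)}p\to\frac\beta{(1-x)^2}\Big(Q+\kappa L-\frac{\kappa L}{1-\gamma bQ}\Big)=\frac{\beta(1-bx)}{(1-x)^2}\cdot\frac Q{1-\gamma bQ}.$$
The first factor on the right is $a(e)$, because $\beta(1-bx)=\mathbb E[h_e(1-h_e)]/e$.

Finally, $\varepsilon_0^\top V\varepsilon_0/p=\tau_0\operatorname{tr}(\Sigma V)/p+o_P(1)$, where $\tau_0$ is the scale of the test point. Lemma 2 completes the proof. ∎

Below, $\circ$ is the entrywise product and $\mathbf c$ is the $K$th column of $C$. We put $H_j=\int t^jdH$ and
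$$\Theta_0^2=\mathbf c^\top(H_1C+H_2\Gamma)^{-1}\mathbf c .$$
For both rules, this is the limiting value as all penalties tend to infinity. Since $\sum_k\pi_k=1$, Cauchy–Schwarz gives
$$B\preceq\operatorname{diag}(B_{kk}/\pi_k)\quad\text{for every } K\times K \text{ matrix } B\succeq0. \tag{15}$$

**Proof of Theorem 5.1.** When $\tau\equiv1$, we have $\beta=1-x$, and (2) reads $\lambda=\kappa\{1-\gamma\int t(t+\kappa)^{-1}dH\}$. Keeping $\kappa_k$ fixed and replacing $\gamma_k$ by $\bar\gamma=\pi_k\gamma_k$ gives the stated $\lambda_k'$.

Expand the denominators in (3) as geometric series. The part of $\mathcal A_P$ that involves $C$ is $\sum_{j\ge0}\bar\gamma^j\,C\circ L\circ Q^{\circ j}$, and each term is positive semidefinite by the Schur product theorem. The term $j=0$ also occurs in $\mathcal A$. For $j\ge1$, (15) and $\bar\gamma^j/\pi_k\le\gamma_k^j$ bound the $j$th term by $\operatorname{diag}(\gamma_k^jC_{kk}L_{kk}Q_{kk}^j)$. This is the corresponding term of $\mathcal A$. The remaining parts are diagonal, and differ by
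$$\frac{\gamma_kQ_{kk}}{1-\gamma_kQ_{kk}}-\frac{\gamma_kQ_{kk}}{1-\bar\gamma Q_{kk}}\ge\gamma_k(\gamma_k-\bar\gamma)Q_{kk}^2 .$$
This proves part 1, and hence $\Theta_P\ge\Theta$.

Both matrices dominate $\mathcal A_0=C\circ L+\operatorname{diag}(\gamma_kQ_{kk})$. Since $u_k^2=O(Q_{kk})$, both suprema are finite. If $H$ is a point mass, then $\mathbf u^\top\mathcal A_0^{-1}\mathbf u=\Theta_0^2$ for all penalties, and so $\Theta=\Theta_P=\Theta_0$.

Suppose $H$ is not a point mass. Take all $\kappa_k=1/s$ with $s\downarrow0$, and let $\mathbf w=(H_1C+H_2\Gamma)^{-1}\mathbf c$. Then
$$\frac{(\mathbf u^\top\mathbf w)^2}{\mathbf w^\top\mathcal A\mathbf w}=\Theta_0^2+2s\,\mathbf w^\top\{(H_2-H_1^2)C+(H_3-H_1H_2)\Gamma\}\mathbf w+O(s^2).$$
The coefficient of $s$ is positive, so $\Theta>\Theta_0$.

Assume that $\Theta_P=\Theta$. Choose a sequence of penalties and weights with $\mathbf w^\top\mathcal A\mathbf w=1$ and $\mathbf u^\top\mathbf w\to\Theta$. The matched pooled rules satisfy $\mathbf w^\top\mathcal A_P\mathbf w\ge(\mathbf u^\top\mathbf w)^2/\Theta_P^2\to1$. Part 1 then forces $w_kQ_{kk}\to0$ for every $k$.

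On $[M^{-1},M]$, the functions $t\mapsto w_k/(t+\kappa_k)$ are bounded, because $\gamma_kw_k^2Q_{kk}\le1$. Their derivatives are $O(|w_k|Q_{kk})$, which tends to zero. Along a subsequence they therefore converge uniformly to constants $w_k^\circ$. From $\mathcal A\succeq\mathcal A_0$ we get $\mathbf w^{\circ\top}(H_1C+H_2\Gamma)\mathbf w^\circ\le1$. Hence $\Theta=\mathbf c^\top\mathbf w^\circ\le\Theta_0$, a contradiction. ∎

**Proof of Theorem 5.2.** Here (2) reads $x(e)=\gamma/(1+\kappa)$. We parametrize both rules by $e_1,\dots,e_K$. The constraint is $x(e_k)<\bar\gamma$ for TLP-RDA and $x(e_k)<\gamma_k$ for TL-RDA. So every pooled choice is also available to TL-RDA.

Multiply $u_k$, and row and column $k$ of each matrix, by that rule's $1+\kappa_k$. This leaves the quadratic forms defining $\Theta$ and $\Theta_P$ unchanged. With $B_{kl}=\mathbb E[h_{e_k}h_{e_l}]$, both rules now have $\mathbf u=\mathbf c$, and
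$$\mathcal A_{kl}=\frac{C_{kl}+1_{k=l}\gamma_ka_k}{1-1_{k=l}B_{kk}/\gamma_k},\qquad (\mathcal A_P)_{kl}=\frac{C_{kl}+1_{k=l}\gamma_ka_k}{1-B_{kl}/\bar\gamma}.$$
For $j\ge1$, the hypothesis on $C$ and the Schur product theorem give
$$\bar\gamma^{-j}\,C\circ B^{\circ j}\succeq\operatorname{diag}\{\pi_k^{1-j}C_{kk}(B_{kk}/\gamma_k)^j\}.$$
Compare the geometric series term by term, and keep only the surplus at $j=2$. Since $B_{kk}\ge x(e_k)^2$,
$$\mathcal A_P-\mathcal A\succeq\operatorname{diag}\{(\pi_k^{-1}-1)C_{kk}\,x(e_k)^4/\gamma_k^2\}. \tag{16}$$

As $e\to0$, we have $a(e)=1-2e\operatorname{Var}\tau+o(e)$ and $\mathbb Eh_e^2=O(e^2)$. Taking all $e_k=e$ gives $\mathcal A=C+\Gamma-2e\operatorname{Var}(\tau)\Gamma+o(e)$. Hence $\Theta>\Theta_0$.

Assume that $\Theta_P\ge\Theta$. Choose a sequence with $\mathbf w^\top\mathcal A_P\mathbf w=1$ and $\mathbf c^\top\mathbf w\to\Theta_P$. Because $\mathcal A_P\succeq C+\operatorname{diag}(\gamma_ka_k)$ and $C\succ0$, we may assume that $\mathbf w\to\mathbf w^\circ$.

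At the same $e_k$ we have $\mathbf w^\top\mathcal A\mathbf w\ge(\mathbf c^\top\mathbf w)^2/\Theta^2$, whose limit is at least $1$. By (16), $w_kx(e_k)^2\to0$. So $a_k\to1$ whenever $w_k^\circ\ne0$. This gives $\mathbf w^{\circ\top}(C+\Gamma)\mathbf w^\circ\le1$. Hence $\Theta_P\le\Theta_0<\Theta$, a contradiction. ∎

**Proof of Theorem 5.4.** If $\nu\ge10$, Lemma 4 shows that $f_1$ and $f_2$ are strictly increasing. By (15),
$$\bar\gamma f_1(\bar\gamma)\Delta\preceq\operatorname{diag}\{\gamma_kf_1(\bar\gamma)\Delta_{kk}\}.$$
Since $\bar\gamma<\gamma_k$, (4) gives $\mathcal A\succ\mathcal A_P$.

In the setting of part 2, put $f=\Delta_0f_1+f_2$. The vector $\mathbf u=\Delta_0\mathbf 1$ is an eigenvector of both matrices in (4). Hence
$$\mathbf u^\top\mathcal A^{-1}\mathbf u=\frac{\Delta_0^2}{\Delta_0+(\gamma/K)f(\gamma)},\qquad \mathbf u^\top\mathcal A_P^{-1}\mathbf u=\frac{\Delta_0^2}{\Delta_0+(\gamma/K)f(\gamma/K)} .$$
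So TL-RDA is strictly better when the secant slope of $f$ over $[\gamma/K,\gamma]$ is negative, and strictly worse when it is positive.

By Lemma 4, $f$ is strictly convex and $f(1-)=\infty$. The slope therefore increases strictly in $\gamma$, from $f'(0+)$ to $\infty$, and decreases strictly in $K$. It remains to find the sign of $f'(0+)$. For $\nu\le6$, $f'(0+)=-\infty$. For $6<\nu<10$,
$$f'(0+)=\frac{\nu-6}{\nu-4}-\Delta_0\frac{(\nu-2)^2(10-\nu)}{(\nu-4)^2(\nu-6)},$$
which is negative exactly when $\Delta_0>\Delta^*(\nu)$. ∎

### A.4 Proof of the Corollary

**Proof of Corollary 5.3.** A normal scale mixture is Gaussian exactly when $\tau$ is constant. In that case apply Theorem 5.1. Otherwise apply Theorem 5.2 with $\Sigma=\mathbb I_p$ and $C=\mathbb I_K$. ∎
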